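# Counter Braids: Universal Compression to the Entropy at Optimal Update Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— Counter Braids compress flow sizes while counting them. They are known to reach the entropy when decoding complexity is ignored. The number of bits they need under efficient decoding was left open.**

We consider $n$ flows whose sizes, in excess of a minimum known to the decoder, have empirical entropy at most $R$ and a bounded fractional moment. For fixed $\delta>0$ and $n\to\infty$, we construct one random braid with $R+\delta$ bits per flow that recovers any such vector exactly with high probability. Its message passing decoder takes time linear in $n$ and polynomial in $1/\delta$. A packet changes $O(\log(1/\delta))$ bits, amortized.

This update cost is optimal. If the moment bound admits Poisson traffic of entropy $R$, then every data structure that serves the same class with the same memory changes $\Omega(\log(1/\delta))$ bits per packet, even if it is nonlinear and reads its whole memory.

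We also show that the original min–max decoder does not reach the entropy. For nonconstant iid flow sizes with finite entropy and biased parity, exact layer-by-layer recovery costs a constant number of extra bits per flow on every layered braid.

## I. Introduction

A router that measures every flow must update its memory at each packet arrival, and memory that is fast enough for this is scarce. Two costs therefore matter: the bits stored per flow and the work done per packet. Counter Braids (CB) [1], [2] address both by sharing small counters among flows. A packet increments a few counters, an overflowing counter increments a few others, and the flow sizes are decoded offline.

Lu, Montanari and Prabhakar proved two optimality results for this architecture. In [2] they showed that a sparse braid reaches the entropy of iid flow sizes. The braid is tuned to the flow size law, the law must have power-law tails and decreasing digit entropy, and the decoder searches the typical set. In [3] they analyzed the fast decoder of [1], which passes upper and lower bounds and which we call the *min–max decoder*. They bounded the number of *counters* it needs in one layer. They left open the number of *bits*, which they identified as the more important quantity.

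This paper addresses the following question:

> *How many bits per flow are needed when decoding must be efficient, and how much work per packet does it take to approach that number?*

### A. Comparison with Earlier Work

Rosnes and Graell i Amat [4] improved the single-layer threshold of the min–max decoder by spatial coupling. Stuffed IBLTs [5] are linear sketches with constant update time and linear decoding time. Their space is within a factor $1+\varepsilon$ of the worst-case optimum for vectors of given support size and maximum entry in a polynomially larger universe. Our benchmark is instead the empirical entropy of the vector.

Compressed arrays with local updates [6], [7] also approach the entropy. They answer point queries as well, which our braid does not, and [7] takes constant time in the word RAM model. Their space is tied to the compressibility of the current contents. A braid needs only the final counts to be compressible, and its update is a fixed set of increments.

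For binary *linear* codes, a gap $\delta$ to the Shannon limit forces density $\Omega(\log(1/\delta))$ [8], [9]. Montanari and Mossel [10] showed that nonlinear encoders escape this bound for a dense set of known iid sources. The lower bound in [5] concerns peeling-based sketches only. It was thus conceivable that a nonlinear counter architecture could approach the entropy at bounded cost per packet. We rule this out for architectures that are universal over the class defined below.

**Remark.** Our construction uses several known ideas. Decoding from the least significant digit upward comes from [2]. The universality of spatially coupled codes was established in [11], and Section III adapts the potential method of [12] to obtain the quantitative bounds we need. Staggering the digits resembles diagonal layering in multi-antenna coding [13] and the staircase of universal polar codes [14]. The final correction is the flipping algorithm of [15].

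### B. Main Results

Logarithms are in base 2. Fix $R>0$, $\alpha\in(0,1]$ and $A\ge1$.

**Definition 1.** (Traffic class) *The class $\mathcal F_n$ consists of the pairs $(\mathbf f,f_{min})$, with $f_{min}\in\mathbb N$ and $\mathbf g=\mathbf f-f_{min}\mathbf 1\in\mathbb N^n$, such that the empirical distribution of $\mathbf g$ has entropy at most $R$ and $\sum_i g_i^\alpha\le An$.*

Flows drawn iid from a law with entropy below $R$ and $\alpha$-th moment below $A$ lie in $\mathcal F_n$ with high probability. Suitable constants therefore cover every law with a power-law tail.

**Definition 2.** (Counter architecture) *A counter architecture has $m$ bits of memory and a random seed. When a packet arrives, the new contents are an arbitrary function of the old contents, the flow index, the number of packets so far and the seed. The decoder receives the final contents, the seed and $f_{min}$. The* rate *is $m/n$. The* update cost *is at most $t$ if, on every stream whose totals lie in $\mathcal F_n$, the expected number of bit changes is at most $t$ times the number of packets.*

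For a braid, the seed specifies the graph and is not charged to memory. As in the min–max algorithm, $f_{min}$ is a parameter of the decoder only.

**Theorem 1.** *There is $C=C(R,\alpha,A)$ with the following property. For every $\delta\in(0,1/2)$ there is a sequence of random Counter Braids which, for all large $n$, have rate at most $R+\delta$ and update cost at most $C\log(1/\delta)$. Their decoder uses at most $n\delta^{-C}$ arithmetic operations. It returns $\mathbf f$ exactly with probability tending to $1$, uniformly over $\mathcal F_n$.*

Neither the braid nor the decoder is told the flow size law. These are braids in the sense of [2, Definition 1], that is, acyclic networks of registers. Flows enter them at several depths.

Let $\lambda_R$ be the mean of the Poisson law with entropy $R$.

**Theorem 2.** *Assume $A>\lambda_R$. There are $c,\delta_0>0$, depending only on $R$ and $A$, such that the following holds for $\delta<\delta_0$. Consider any sequence of counter architectures of rate at most $R+\delta$. Suppose that the expected fraction of wrongly decoded flows tends to $0$, uniformly over streams with totals in $\mathcal F_n$. Then the update cost is at least $c\log(1/\delta)$ for all large $n$.*

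For $A>\lambda_R$ and large $t$, the least redundancy attainable at update cost $t$ is therefore $2^{-\Theta(t)}$, and Counter Braids attain it. The proof of Theorem 2 uses only $f_{min}=O(\log(1/\delta))$.

The last result concerns the architecture of [1], [3]. Call a braid *layered* if flows feed only the first layer and each layer feeds only the next. Every counter has at least one bit, and every flow and every counter below the top layer has an outgoing edge. Graphs, depths and the number of layers are otherwise arbitrary. Decoding *succeeds* if the top layer does not overflow and the min–max decoder, run from the top down, recovers the input of every layer exactly.

**Theorem 3.** *Let the flows be iid from a nonconstant law $P$ with finite entropy and $\mathbb E(-1)^{f_i}\ne0$. There is $c(P)>0$ such that every sequence of layered braids on which decoding succeeds with probability tending to $1$ has rate at least $H(P)+c(P)-o(1)$.*

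The parity condition holds whenever the probabilities $P(f_{min}),P(f_{min}+1),\dots$ strictly decrease, as for geometric and Pareto traffic.

## II. Proof Overview

We describe the braid and its decoder, fix notation, and reduce Theorems 1 and 2 to three statements in Section II-C. Constants may depend on $R,\alpha,A$. It suffices to treat small $\delta$.

### A. The Braid and Its Decoding Algorithm

Let $R'=R+\delta/2$. With a constant $C_1$ fixed in Section III, set

$$l=\lceil C_1\log(1/\delta)\rceil,\quad K=\lceil\delta^{-2}\rceil,\quad w=\lceil 8lK/\delta\rceil,\quad L=\lceil w/\delta^2\rceil,$$

$$M=\Big\lceil\frac{R'n}{KL}\Big\rceil,\quad \zeta=2^{-35}\Big(\frac{R'}{lKL}\Big)^2,\quad J=\Big\lceil\frac1\alpha\log\frac{2A}{\zeta}\Big\rceil,\quad T=K+J.$$

Then $J=O(\log(1/\delta))$, and $T,L,1/\zeta$ are polynomial in $1/\delta$. The braid has three parts, all initially zero.

*Main counters.* There are $L+w-1$ groups of $M$ counters, each of $T$ bits. Let $N_0=(L+w-1)M$. Flow $i$ independently draws a uniform position $z_i\in\{1,\dots,L\}$ and a uniform *level* $s_i\in\{0,\dots,K-1\}$. It then draws $l$ counters, uniformly and with repetition, from groups $z_i,\dots,z_i+w-1$. Each of its packets adds $2^{s_i}$ to these counters. Let $W$ be the incidence matrix, with multiplicities.

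*Cap.* The overflows of the main counters feed a conventional layered braid. Layer $j\ge1$ has $N_j=\lceil N_{j-1}/2\rceil$ counters of $d=\lceil6/\alpha\rceil$ bits. Each counter of layer $j-1$ has 32 edges into layer $j$, forming a fixed expander chosen in Section IV. The first layer with $N_j\le\sqrt n$ is the last one, and its counters get $\lceil\alpha^{-1}\log N_0\rceil$ extra bits.

*Sample.* A uniformly random set of $\lceil\sqrt n\rceil$ flows also has private $T$-bit counters.

The levels are what make the braid universal. Put $v_i=2^{s_i}g_i$. Digit $j$ of $v_i$ is digit $j-s_i$ of $g_i$, so one digit plane of $\mathbf v$ holds a $1/K$ share of several digit planes of $\mathbf g$. Given the lower planes, it carries at most $R/K$ bits per flow, however the entropy of $\mathbf g$ is spread over its digits. One binary code can thus serve all planes and all laws.

**Exhibit 1: The Decoding Algorithm**

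1. Remove the contribution of $f_{min}$ from the memory. Decode the cap from the top down to obtain $\mathbf c=W\mathbf v$.
2. Let $\widehat P$ be the empirical law of $g_i\bmod 2^T$ in the sample.
3. For $j=0,1,2,\dots$, until $\mathbf c=0$, find digit plane $\mathbf b$ of $\mathbf v$ with index $j$ as follows.
   - If $j<T$, estimate $\mathbf b$ by belief propagation (BP). Otherwise use the estimate $0$.
   - Correct the estimate by flipping until $W\mathbf b\equiv\mathbf c\pmod 2$.
   - Replace $\mathbf c$ by $(\mathbf c-W\mathbf b)/2$.
4. Return $f_i=f_{min}+2^{-s_i}v_i$.

In BP, let $h_i$ be the log-likelihood ratio of digit $j-s_i$ of $g_i$ under $\widehat P$, given the lower digits. It is $+\infty$ if $s_i>j$. Starting from $\nu_{ia}=h_i$, BP repeats

$$\mu_{ai}=(-1)^{c_a}\,2\,\mathrm{artanh}\prod_{i'\in\partial a\setminus i}\tanh\frac{\nu_{i'a}}2,\qquad \nu_{ia}=h_i+\sum_{a'\in\partial i\setminus a}\mu_{a'i}$$

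for $I=\lceil8lLR/\delta\rceil+\lceil\log(4/\zeta)\rceil$ iterations. It then recomputes $\mu$ and decides by the sign of $h_i+\sum_a\mu_{ai}$. Undefined expressions are set to $0$.

A round of *flipping* changes every bit that has more than $l/2$ edges to counters whose parity is violated.

### B. Notations

Consider a bit with side information. Let $\Lambda$ be the natural logarithm of the posterior odds in favor of its true value. The law $\mathsf a$ of $\Lambda$ is a *symmetric density*, and $H(\mathsf a)$ denotes the conditional entropy of the bit. A known bit has density $\Delta_\infty$.

We write $\circledast$ and $\boxtimes$ for the variable and check node convolutions. We write $\mathsf a\preceq\mathsf b$ if $\mathsf b$ is degraded with respect to $\mathsf a$. Let $h$ be the binary entropy function, and set

$$e_k(\mathsf a)=1-\mathbb E\tanh^{2k}(\Lambda/2),\qquad \mathfrak B(\mathsf a)=\mathbb Ee^{-\Lambda/2},\qquad \gamma_k=\frac1{2k(2k-1)\ln2}.$$

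The $\gamma_k$, $k\ge1$, sum to $1$. We use four standard facts [16, Ch. 4], [12, Sec. II].

- **(F1)** $H(\mathsf a)=\sum_k\gamma_ke_k(\mathsf a)$ and $H(\mathsf a\circledast\mathsf b)=\sum_k\gamma_ke_k(\mathsf a)e_k(\mathsf b)$. The second identity is the duality rule combined with (F2).
- **(F2)** $1-e_k$ is multiplicative under $\boxtimes$, and $\mathfrak B$ is multiplicative under $\circledast$.
- **(F3)** Both convolutions and mixing preserve $\preceq$, and $e_k$ is non-decreasing along $\preceq$.
- **(F4)** If $p$ is the posterior probability and $\beta=2\sqrt{p(1-p)}$, then $H=\mathbb Eh(p)$, $\mathfrak B=\mathbb E\beta$ and $e_1=\mathbb E\beta^2$. Hence $e_1\le\mathfrak B\le\sqrt{e_1}$ and $H\le\mathfrak B$. Also $\mathbb P(\Lambda\le0)\le\mathfrak B$.

Away from the boundary, counter degrees converge to a Poisson law of mean $r=lK/R'$. Let $\rho(\mathsf x)=\sum_{j\ge0}e^{-r}\frac{r^j}{j!}\mathsf x^{\boxtimes j}$, so that $e_k(\rho(\mathsf x))=1-e^{-re_k(\mathsf x)}$. For a prior density $\mathsf c$, density evolution starts from $\mathsf x_z=\mathsf c$ and iterates

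$$\bar{\mathsf x}_z=\frac1w\sum_{j=0}^{w-1}\mathsf x_{z-j},\quad \mathsf y_z=\rho(\bar{\mathsf x}_z),\quad \bar{\mathsf y}_z=\frac1w\sum_{j=0}^{w-1}\mathsf y_{z+j},\quad \mathsf x'_z=\mathsf c\circledast\bar{\mathsf y}_z^{\circledast(l-1)}.\tag{1}$$

Here $\mathsf x_z$ is held at $\Delta_\infty$ for $z\notin\{1,\dots,L\}$. The final decision at position $z$ has density $\mathsf c\circledast\bar{\mathsf y}_z^{\circledast l}$.

### C. Proof of Main Results

Let $B_0=2\sqrt A/(1-2^{-\alpha/2})$.

**Theorem 4.** *Suppose $KH(\mathsf c)\le R$ and $K\mathfrak B(\mathsf c)\le B_0$. After $I$ iterations of (1), the final decision has $\mathbb P(\Lambda\le0)\le\zeta/4$ at every position.*

**Theorem 5.** *With probability tending to $1$, the graph has the following properties for all members of $\mathcal F_n$. Step 1 recovers $W\mathbf v$. Flipping corrects any estimate of a digit plane that has at most $\zeta n/2$ errors. Every plane with index $j\ge T$ has at most $\zeta n/2$ ones. Step 1 and all such corrections take $n\,\mathrm{poly}(1/\delta)$ operations in total.*

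**Proof of Theorem 1.** The rate converges to

$$R'\Big(1+\frac{w-1}L\Big)\Big(1+\frac{J+d}K\Big)=R'+O(\delta^2\log(1/\delta))<R+\delta.$$

An increment of a binary counter turns at most one zero into a one. Bit changes therefore number at most twice the increments. Per packet, there are $l$ main increments, at most one sample increment, and on average at most $l2^{-J}$ overflows into the cap. Since $32\cdot2^{-d}\le1/2$, each cap layer emits at most half as many overflows as the layer below. The cap thus receives at most $64l2^{-J}\le l$ increments per packet. The update cost is at most $4l+2$.

For correctness, take any sequence of members of $\mathcal F_n$. It suffices to treat subsequences along which the empirical law of $g_i\bmod2^T$ converges to some $P$. Then $\widehat P\to P$ in probability. If $Z\sim P$, then $H(Z)\le R$ and $\mathbb EZ^\alpha\le A$.

Let $\mathsf a_k$ be the density of digit $k$ of $Z$ given its lower digits, with $\mathsf a_k=\Delta_\infty$ for $k<0$. Plane $j<T$ has prior density $\mathsf c=K^{-1}\sum_{s=0}^{K-1}\mathsf a_{j-s}$. The chain rule and (F4) give

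$$KH(\mathsf c)\le\sum_kH(\mathsf a_k)\le R,\qquad K\mathfrak B(\mathsf c)\le\sum_{k\ge0}2\sqrt{\mathbb P(Z\ge2^k)}\le B_0.$$

Analyze BP on plane $j$ with the true lower planes as input. The fixed-depth neighborhoods of two random flows, marked with $(s_i,g_i\bmod2^T)$, converge jointly to two independent Poisson trees with iid marks. On such a tree, BP with the law $P$ follows (1). The true configuration almost surely has positive weight, so the BP output is continuous in the law at $P$. A strictly correct decision therefore stays correct when $\widehat P$ is close to $P$.

By Theorem 4 and Chebyshev's inequality, BP makes at most $\zeta n/2$ errors with probability tending to $1$. There are only $T$ such planes. Theorem 5 and induction on $j$ now give exact recovery.

BP takes $O(TIln)$ operations, and tabulating the priors takes $o(n)$. The decoder stops if it exceeds the stated budget. ■

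For the lower bound, assume $A>\lambda_R$. Pad the memory so that $Rn\le m\le(R+\delta)n$. Let $\lambda$ be the mean of the Poisson law with entropy $R-\delta$, and set

$$\ell=\log(1/\delta),\qquad k=\lfloor\ell/16\rfloor,\qquad \phi=2\lambda/k,\qquad f_{min}=\lceil4\ell\rceil.$$

Let the flows emit packets as independent Poisson processes of rate $1$. Write $S(\tau)$ for the memory at time $\tau$, and $d_H$ for Hamming distance.

**Theorem 6.** *Under the hypotheses of Theorem 2, for each $\tau\in[2\lambda,\ell]$ and all large $n$,*

$$\mathbb E\,d_H\big(S(\tau-\phi),S(\tau)\big)\ge m/8.$$

*Moreover, the stream up to time $\ell$ can be extended to one of expected length at most $5\ell n$, whose totals lie in $\mathcal F_n$ with probability tending to $1$.*

**Proof of Theorem 2.** Theorem 6 applies to at least $\ell/(2\phi)$ disjoint windows of length $\phi$. On the event that the extended stream has totals in $\mathcal F_n$, each window still contributes at least $m/8-o(m)\ge m/9$ expected bit changes. Hence $5\ell nt\ge\ell m/(18\phi)$. This gives $t\ge Rk/(180\lambda_R)$. ■

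Theorems 4, 5 and 6 are proved in Sections III, IV and V. Theorem 3 is proved in Section VI.

## III. Density Evolution Threshold

Let $G(u)=(1+u)e^{-u}$, which decreases on $[0,\infty)$. Following [12], define the potential

$$U(\mathsf x)=\frac lr\sum_k\gamma_k\big[1-G(re_k(\mathsf x))\big]-H\big(\mathsf c\circledast\rho(\mathsf x)^{\circledast l}\big).$$

We first show that it is positive until decoding is nearly complete. This is the step that determines the degree $l$.

**Lemma 1.** (Potential Gap) *For a suitable $C_1$ and small $\delta$, if $u=re_1(\mathsf x)\ge1$, then $KU(\mathsf x)\ge\delta/4$.*

**Proof.** Write $\mathsf y=\rho(\mathsf x)$, so that $\mathfrak B(\mathsf y)\le\sqrt{1-e^{-u}}$. Since $e_k\ge e_1$ and $Kl/r=R'$,

$$KU(\mathsf x)\ge R'\,[1-G(u)]-KH(\mathsf c\circledast\mathsf y^{\circledast l}).\tag{2}$$

We claim that, for some constant $\kappa>0$,

$$KH(\mathsf c\circledast\mathsf y^{\circledast l})\le R-\kappa\min\{1,le^{-u}\}.\tag{3}$$

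If $KH(\mathsf c)\le R/2$, this holds for any $\kappa\le R/2$. Suppose otherwise. In the notation of (F4), $h(p)\le C_0\beta^{3/2}$ for an absolute constant $C_0$. Cauchy–Schwarz gives $H(\mathsf c)^2\le C_0^2\,\mathfrak B(\mathsf c)e_1(\mathsf c)$, so $Ke_1(\mathsf c)\ge R^2/(4C_0^2B_0)$. By (F1), (F2) and (F4),

$$\begin{aligned}H(\mathsf c)-H(\mathsf c\circledast\mathsf y^{\circledast l})&\ge\gamma_1e_1(\mathsf c)\big[1-e_1(\mathsf y^{\circledast l})\big]\\&\ge\gamma_1e_1(\mathsf c)\big[1-(1-e^{-u})^{l/2}\big]\ \ge\ \tfrac15e_1(\mathsf c)\min\{1,le^{-u}\}.\end{aligned}$$

This proves (3).

Choose a constant $u_*\ge1$ with $2RG(u_*)\le\kappa$. Suppose first that $1\le u\le u_*$. The first term in (2) is at least $R(1-2/e)\ge R/4$. The subtracted term is at most $B_0(1-e^{-u_*})^{l/2}$, which is at most $R/8$ for large $l$. The lemma follows in this range.

For $u\ge u_*$, (2) and (3) give

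$$KU(\mathsf x)\ge\delta/2+\kappa\min\{1,le^{-u}\}-2RG(u).$$

The last two terms have a non-negative sum if $le^{-u}\ge1$, or if $2R(1+u)\le\kappa l$. In the remaining case $u>\kappa l/(2R)-1$. Since $G(u)\le2e^{-u/2}$, a large enough $C_1$ then gives $2RG(u)\le\delta/4$. ■

Next we modify (1). Keep $\mathsf x_z=\Delta_\infty$ for $z\le0$, but set $\mathsf x_z=\mathsf x_L$ for $z>L$ at every iteration. By (F3) and induction, the modified densities are degraded with respect to the original ones. They are also non-decreasing in $z$ and non-increasing from one iteration to the next.

**Lemma 2.** (Progress) *Consecutive iterates $\mathsf x,\mathsf x'$ of the modified system satisfy*

$$U(\mathsf x_L)\le\frac lw+l\sum_{z=1}^L\big[H(\mathsf x_z)-H(\mathsf x'_z)\big].$$

**Proof.** Let $x_z,x'_z,\bar x_z,y_z,\bar y_z$ be the values of $e_k$ on the corresponding densities, with $k$ suppressed. Write $\nabla a_z=a_z-a_{z-1}$.

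The density $\bar{\mathsf y}_z$ equals $\Delta_\infty$ far to the left and $\rho(\mathsf x_L)$ far to the right. Telescope $H(\mathsf c\circledast\bar{\mathsf y}_z^{\circledast l})$ over $z$, changing one of the $l$ factors at a time. When a factor changes from $\bar{\mathsf y}_{z-1}$ to $\bar{\mathsf y}_z$, the convolution of $\mathsf c$ with the other factors is degraded with respect to $\mathsf x'_{z-1}$. Thus (F1) gives

$$H\big(\mathsf c\circledast\rho(\mathsf x_L)^{\circledast l}\big)\ge l\sum_k\gamma_k\sum_zx'_{z-1}\nabla\bar y_z.\tag{4}$$

The increments $\nabla\bar y_z$ are non-negative and sum to at most $1$. Replacing $x'$ by $x$ therefore raises the inner sum by at most $\sum_{z=1}^L(x_z-x'_z)$. Moving the window average from $y$ to $x$, we get

$$\sum_zx_{z-1}\nabla\bar y_z=\sum_z\bar x_{z-1}\nabla y_z\ge\int_0^{x_L}x\,d(1-e^{-rx})-\frac1w=\frac{1-G(rx_L)}r-\frac1w.$$

The inequality holds because $y_z=1-e^{-r\bar x_z}$ and $0\le\nabla\bar x_z\le1/w$. Substituting in (4) proves the lemma. ■

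**Proof of Theorem 4.** While $re_1(\mathsf x_L)\ge1$, Lemmas 1 and 2 and the choice of $w$ show that $\sum_{z=1}^LH(\mathsf x_z)$ drops by at least $\delta/(8lK)$ per iteration. The sum starts at no more than $LR/K$. Hence, after $\lceil8lLR/\delta\rceil$ iterations, the original system has $u=\max_zre_1(\mathsf x_z)\le1$.

From then on, (F2) and (F4) bound the next value of $u$ by

$$r\,\mathfrak B(\mathsf c)(1-e^{-u})^{(l-1)/2}\le\frac{lB_0}R(1-e^{-1})^{(l-3)/2}\,u\le\frac u2,$$

since $l$ is large. After $I$ iterations, $u\le\zeta/4$. The final decision has $\mathfrak B\le(1-e^{-u})^{l/2}\le u$. ■

## IV. Exact Recovery

Call a bipartite graph of left degree $l$ a *$q$-expander* if every set $E$ of at most $q$ left nodes has at least $\frac{15}{16}l|E|$ neighbors. Let $D$ denote the sum of the squared counter degrees.

**Lemma 3.** *Let $l\ge32$ and $M\le n$. Each of $n$ left nodes draws $l$ endpoints independently, each uniform on a set of at least $M$ counters. If $\zeta\le2^{-35}(M/(ln))^2$, the graph is a $\zeta n$-expander with probability $1-O(1/(\zeta n))$.*

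**Proof.** A set of size $s\le\zeta n$ fails only if at least $ls/16$ of its edges repeat an earlier endpoint. The expected number of failing sets of size $s$ is at most

$$\Big(\frac{3n}s\Big)^s2^{ls}\Big(\frac{ls}M\Big)^{ls/16}\le\Big[\frac{3n}s\Big(\frac{2^{16}ls}M\Big)^2\Big]^s\le\Big(\frac{3s}{8\zeta n}\Big)^s.$$

Summing over $s$ gives the claim. ■

Conditioning on the positions, we find that $W$ is a $\zeta n$-expander with high probability. Chebyshev's inequality also gives $D\le n\,\mathrm{poly}(1/\delta)$ with high probability.

For cap layer $j$, apply Lemma 3 with degree $32$. We can fix a $\zeta_0N_{j-1}$-expander with $\zeta_0=2^{-47}$ and $D=O(N_{j-1})$.

**Lemma 4.** (cf. [15]) *On a $q$-expander, flipping removes any set of $s\le q/2$ errors. Given the list of violated counters, it takes $O(l^{3/2}\sqrt{sD})$ operations.*

**Proof.** Let $E$ be the current error set. At most $l|E|/8$ edges from $E$ end in counters that receive two or more such edges. An error that is not flipped has at least $l/2$ of these edges. So at most $|E|/4$ errors survive the round.

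Let $F$ be any set of at most $|E|$ correct bits that are flipped. Each has more than $l/2$ edges into the neighborhood of $E$, so

$$\tfrac{15}{16}l(|E|+|F|)\le l|E|+\tfrac12l|F|.$$

Thus $|F|\le|E|/7$. The error set therefore shrinks by at least half in each round.

A round examines only the neighbors of at most $l|E|$ violated counters. By Cauchy–Schwarz it costs $O(l\sqrt{l|E|D})$, and these costs decrease geometrically. ■

**Proof of Theorem 5.** We first remove $f_{min}$, visiting counters in topological order. Suppose that the total input to a counter of modulus $Q$ is larger under $\mathbf f$ than under $\mathbf g$ by a known amount $\Delta$. If its content under $\mathbf f$ is $a$, its content under $\mathbf g$ is $a'=(a-\Delta)\bmod Q$. The two overflow counts differ by the known amount $(\Delta+a'-a)/Q$. So we can compute the memory that $\mathbf g$ would have produced.

Let $\mathbf x^{(j)}$ be the overflow vector of layer $j$ under $\mathbf g$, where layer $0$ consists of the main counters. Since $x\mapsto x^\alpha$ is subadditive, for small $\delta$ we have

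$$\sum_a\big(x_a^{(0)}\big)^\alpha\le lAn\,2^{-\alpha J}\le\frac{l\zeta n}2\le\frac{\zeta_0N_0}2.$$

Each cap layer multiplies this sum by at most $32\cdot2^{-\alpha d}\le1/2$. Hence $\sum_a(x_a^{(j)})^\alpha\le\zeta_0N_j/2$. The extra bits ensure that the last layer does not overflow.

Suppose the exact input sums of layer $j$ are known. Every digit plane of $\mathbf x^{(j-1)}$ has at most $\zeta_0N_{j-1}/2$ ones. Lemma 4 therefore recovers $\mathbf x^{(j-1)}$ one plane at a time. Together with the stored contents, this gives the exact input sums of layer $j-1$. Descending through the cap yields $W\mathbf v$.

Finally, for $j\ge T$,

$$|\{i:v_i\ge2^j\}|\le An\,2^{\alpha(K-j)}\le\frac{\zeta n}2\,2^{-\alpha(j-T)}.$$

Lemma 4 applies to these planes, and to any estimate with at most $\zeta n/2$ errors.

For the running time, keep a list of the counters with nonzero residual. The number of entries that are at least $2^j$ decays geometrically in $j$, both for $\mathbf v$ beyond plane $T$ and for each $\mathbf x^{(j')}$. The cap sizes also decay geometrically. Summing the bounds of Lemma 4 gives $n\,\mathrm{poly}(1/\delta)$. ■

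## V. Lower Bound on the Update Cost

The argument has two halves. Universality forces the memory to be nearly independent of a thinned copy of the traffic. Bits that rarely change cannot have this property. The second half is the familiar fact that low-influence functions are stable under noise. Because the memory may depend on the arrival order, we apply it to a reversible chain on pairs (counts, memory).

We use two tools. The first is Marton's inequality [17], [18, Ch. 8]. If $Q$ is a product measure on $\mathbb N^n$, any $P$ can be coupled with $Q$ so that the expected Hamming distance is at most $\sqrt{nD(P\|Q)}$, with divergence in bits. The second is a form of Fano's inequality.

**Lemma 5.** *Let $X\in\mathbb N^n$ have coordinate means at most $\ell$. If $\mathbb E\,d_H(X,\widetilde X)\le\eta n$ with $\eta\le1/2$, then $H(X\mid\widetilde X)\le n\psi(\eta)$, where*

$$\psi(\eta)=h(\eta)+\eta\log\big(e(1+\ell/\eta)\big).$$

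**Proof.** Let $\eta_i=\mathbb P(X_i\ne\widetilde X_i)$. Given a mismatch, $X_i$ has mean at most $\ell/\eta_i$, and hence entropy at most $\log(e(1+\ell/\eta_i))$. So $H(X_i\mid\widetilde X_i)\le\psi(\eta_i)$. Now use the concavity of $\psi$ and its monotonicity on $[0,1/2]$. ■

Fix $\tau\in[2\lambda,\ell]$. Let $X$ be the count vector at time $\tau$, and let $S=S(\tau)$. Mark each packet independently with probability $\lambda/\tau$. The marked counts $F$ and unmarked counts $V$ are independent, with iid Poisson entries of means $\lambda$ and $\tau-\lambda$.

**Lemma 6.** *For large $n$, with probability at least $1/2$ the seed is such that, conditionally on it,*

$$\big[m-H(S)\big]+I(S;V)+H(S\mid X)\le6\delta n.\tag{5}$$

**Proof.** After time $\tau$, append $(f_{min}-V_i)_+$ packets of each flow $i$, in a fixed order. The final totals are

$$f_i=f_{min}+F_i+O_i,\qquad O_i=(V_i-f_{min})_+.$$

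The Chernoff bound $\mathbb P(V_i\ge x)\le e^{2\ell-x}$ gives $\mathbb EO_i\le\delta^2$. Hence $H(O_i)\le\delta/2$ for small $\delta$. The iid variables $F_i+O_i$ thus have entropy at most $R-\delta/2$ and mean below $A$. The totals lie in $\mathcal F_n$ with probability tending to $1$, and $\mathbb Ef_i\le5\ell$. Taking $\tau=\ell$ proves the second statement of Theorem 6.

Given $S$, $V$, the seed $\omega$ and the number of packets up to time $\tau$, we can simulate the appended packets and run the decoder. This recovers all but a vanishing expected fraction of the entries of $F$. The packet count has entropy $O(\log n)$, so Lemma 5 gives

$$I(S;F\mid V,\omega)\ge(R-\delta)n-o(n).$$

For a fixed seed, $H(S\mid V,F)=H(S\mid X)$, because the marks are independent of the stream. The left side of (5) therefore equals $m-I(S;F\mid V)$. It is non-negative, and its mean over seeds is at most $3\delta n$. Markov's inequality completes the proof. ■

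**Proof of Theorem 6.** Fix a seed satisfying (5). Let $(X^-,S^-)$ be the counts and memory at time $\tau-\phi$. By Lemma 6, it suffices to show that $\mathbb E\,d_H(S,S^-)>m/4$ for this seed. Assume the contrary.

Define a stationary Markov chain $(X_j,S_j)$, $0\le j\le k$, whose marginal is the law of $(X,S)$. A step has two halves. First draw $(X_j^-,S_j^-)$ from the law of $(X^-,S^-)$ given $(X,S)=(X_{j-1},S_{j-1})$. Then draw $(X_j,S_j)$ from the law of $(X,S)$ given $(X^-,S^-)=(X_j^-,S_j^-)$.

*The memory remembers its start.* The transition operator is $\mathcal E^*\mathcal E$, where $\mathcal E$ is conditional expectation given $(X^-,S^-)$. It is positive semidefinite. Let $\sigma_a\in\{\pm1\}$ represent memory bit $a$. Jensen's inequality for the spectral measure, followed by Cauchy–Schwarz, gives

$$\mathbb E\,\sigma_a(S_0)\sigma_a(S_k)\ge\|\mathcal E\sigma_a\|_2^{2k}\ge\big(\mathbb E\,\sigma_a(S)\sigma_a(S^-)\big)^{2k}.$$

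By assumption, the average of $\mathbb E\,\sigma_a(S)\sigma_a(S^-)$ over $a$ is at least $1/2$. By convexity, the average of the left side is at least $4^{-k}$. Hence

$$H(S_0\mid S_k)\le m\,h\Big(\frac{1-4^{-k}}2\Big)\le m\Big(1-\frac{16^{-k}}2\Big).\tag{6}$$

*The counts are nearly resampled.* Consider an ideal chain on counts alone. Its backward half retains each packet with probability $1-\phi/\tau$. Its forward half adds independent Poisson($\phi$) counts. Let $\Pi(\cdot\mid X_0)$ be its $k$-step kernel, which is a product measure over flows.

Compare the laws of $(X_1^-,X_1,\dots,X_k^-,X_k)$ in the two chains, given $(X_0,S_0)$, by the chain rule for divergence. Forward halves contribute nothing, since $X-X^-$ is independent of $(X^-,S^-)$. For a backward half, conditioning also on $S_{j-1}$ can only increase the expected divergence. Its contribution is thus at most $I(X^-;S\mid X)\le H(S\mid X)$. By (5) and data processing,

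$$\mathbb E\,D\big(\mathrm{law}(X_k\mid X_0,S_0)\,\big\|\,\Pi(\cdot\mid X_0)\big)\le6k\delta n.$$

Marton's inequality now provides $\widetilde X$, with law $\Pi(\cdot\mid X_0)$ given $(X_0,S_0)$, such that

$$\mathbb E\,d_H(X_k,\widetilde X)\le\eta n,\qquad \eta=\sqrt{6k\delta}.$$

The kernel $\Pi$ adds independent counts to a thinning of $X_0$. Since $\tau\ge2\lambda$, the retention probability satisfies

$$(1-\phi/\tau)^k\le e^{-2\lambda/\tau}\le1-\lambda/\tau.$$

So $\widetilde X$ can be generated from a copy of $V$ alone, and $I(S_0;\widetilde X)\le I(S;V)$. With Lemma 5 this gives

$$\begin{aligned}I(S_0;S_k)&\le I(S_0;\widetilde X)+H(X_k\mid\widetilde X)+H(S_k\mid X_k)\\&\le I(S;V)+n\psi(\eta)+H(S\mid X).\end{aligned}\tag{7}$$

Combining (5), (6) and (7), we obtain

$$\tfrac12R\,16^{-k}\le6\delta+\psi(\eta).$$

The left side is at least $\frac12R\,\delta^{1/4}$. The right side is $O(\delta^{1/2}\ell^{3/2})$. This is a contradiction for small $\delta$. ■

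## VI. Compression Rate of the Min–Max Decoder

We prove Theorem 3 by showing that many first-layer counters have bounded degree. Gallager's argument [8] then applies to their lowest bits.

Let $\epsilon=\mathbb P(f_i>f_{min})>0$ and $\theta=|\mathbb E(-1)^{f_i}|>0$. If the braid is random, fix a realization whose success probability is at least the average. We may assume that it has $m\le(H(P)+1)n$ bits.

For each layer, let $\mathbf b$ be the input it receives when all flows have size $f_{min}$. The decoder may use $\mathbf b$, or anything smaller, as its initial lower bound.

The estimates of the min–max decoder are alternately upper and lower bounds on every real solution above $\mathbf b$ [3, Lemma 2]. Every input has an outgoing edge, so two ordered solutions must coincide. Hence, if a layer is decoded correctly, its input $\mathbf x$ is the *only* real vector above $\mathbf b$ with the given sums. This has two consequences.

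First, the first-layer columns of the flows with $f_i>f_{min}$ are linearly independent. Otherwise a small perturbation would give another solution. For large $n$, the first layer therefore has at least $0.9\epsilon n$ counters.

Second, uniqueness passes to every $\mathbf x'$ with $\mathbf b\le\mathbf x'\le\mathbf x$. Indeed, if $\mathbf x''\ge\mathbf b$ has the same sums as $\mathbf x'$, then $\mathbf x-\mathbf x'+\mathbf x''\ge\mathbf b$ has the same sums as $\mathbf x$.

Now let $\mathbf x$ and $\mathbf b$ be the actual and minimal overflow vectors of the first layer. Overflows are monotone in the inputs. So, on success, distinct integer vectors between $\mathbf b$ and $\mathbf x$ leave distinct contents in the upper layers. These layers must hold at least $\sum_a\log(1+x_a-b_a)$ bits.

Let first-layer counter $a$ have $d_a$ bits and $Y_a$ neighbors with $f_i>f_{min}$. Then $1+Y_a\le2^{d_a}(1+x_a-b_a)$. On success, it follows that

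$$\sum_a\log(1+Y_a)\le m.\tag{8}$$

Take $D_0\ge16/\epsilon$, and suppose that $q$ first-layer counters have at least $D_0$ distinct neighbors. By Chebyshev's inequality, each has $Y_a\ge\epsilon D_0/2$ with probability at least $3/4$. With probability at least $1/2$, at least half of them do. This event intersects the success event for large $n$, so (8) gives

$$\frac q2\log\frac{\epsilon D_0}2\le(H(P)+1)n.$$

Choose $D_0=D_0(P)$ large enough to force $q\le0.4\epsilon n$. At least $\epsilon n/2$ first-layer counters then have fewer than $D_0$ neighbors.

The lowest bit of such a counter is the parity of a sum of fewer than $D_0$ independent flow sizes. Its entropy is at most $1-\theta^{2D_0}/2$. The memory therefore has entropy at most $m-\epsilon\theta^{2D_0}n/4$.

The memory also determines $\mathbf f$ with probability tending to $1$. By the asymptotic equipartition property, its entropy is at least $nH(P)-o(n)$. Theorem 3 follows with $c(P)=\min\{1,\epsilon\theta^{2D_0}/4\}$. ■

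## VII. Conclusion

For traffic with a bounded fractional moment, one Counter Braid comes within $\delta$ of the entropy bound $R$, with linear-time decoding and $O(\log(1/\delta))$ bit changes per packet. When the class admits Poisson traffic of entropy $R$, no architecture that is universal over it does better by more than a constant factor in update cost. Layered min–max decoding stays a constant above the entropy for the usual traffic laws.

The results are asymptotic, and our constants are far too large for direct implementation. Theorem 2 relies on universality and says nothing about an architecture tuned to one law and one $f_{min}$. Open problems include the constant in the exponent of the $2^{-\Theta(t)}$ tradeoff and the exact compression rate of the min–max decoder.
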